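\documentclass[conference,10pt]{IEEEtran}

\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}

\newcommand{\EX}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\pr}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\Aa}{\overline{A}^{\text{ave}}}
\newcommand{\Ap}{\overline{A}^{\text{p}}}
\newcommand{\Aas}{\overline{A}^{\text{ave}\ast}}
\newcommand{\Aps}{\overline{A}^{\text{p}\ast}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{The Worst-Case Tradeoff between Peak and Average Age under General Interference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peak age and average age are the two standard summaries of age of information. We ask how close a single scheduling policy can come to minimizing both. We consider single-hop networks with active sources, general interference constraints, and i.i.d.\ channels with known statistics and unknown current state. For every $1\le\alpha<2$, we determine the exact worst-case factor $R(\alpha)$ lost in average age when peak age must be within a factor $\alpha$ of its minimum. We find that $R(1)=2$, and that $R(\alpha)=1+(1-\sqrt{2-2/\alpha})^2$ for $\alpha\ge 3(\sqrt3-1)/2\approx1.098$. It follows that the worst-case factor for approximating both minima at once is $\rho^\ast\approx1.1896$. The upper bound interleaves a given policy of low average age with the peak age optimal stationary policy; we do not address the cost of finding the former. The matching lower bound holds even with equal weights, error-free channels, and pairwise interference.
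\end{abstract}

\section{Introduction}
\label{sec:intro}
Age of information (AoI) records how old the freshest update held by a destination is. It is a function of time, and is usually reduced to a number in one of two ways. Average age is the time average of the age curve~\cite{KYG}, and peak age is the mean height of its peaks~\cite{CCE}. See~\cite{survey} for a survey.

Scheduling for average age in broadcast networks was studied in~\cite{Kadota18,Kadota19}. For general interference constraints, Talak, Karaman, and Modiano~\cite{TKM} showed that a stationary policy $\pi_C$ minimizes peak age and is within a factor $2$ of the optimal average age. Talak, Kadota, Karaman, and Modiano~\cite{TKKM} then proposed two adaptive policies. Their virtual queue policy $\pi_Q$ minimizes peak age up to an additive constant, and their age-based policy is within a factor $4$ in both metrics. In their simulations, each of the two policies comes close to both optima at the same time.

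This raises the question of whether the two metrics can always be optimized together. The example in~\cite{TKKM} on which $\pi_C$ loses a factor $2$ does not answer it, because round robin is optimal there for both metrics. The inequalities of~\cite{TKM} imply that the better of $\pi_C$ and an average age optimal policy is within a factor $\sqrt2$ of both optima. We know of no better bound, and of no converse, for this model.

In this paper, we determine the entire worst-case tradeoff. For each $1\le\alpha<2$, we find the worst-case factor $R(\alpha)$ by which the best achievable average age grows when peak age is held within a factor $\alpha$ of optimal. In particular, every network has a policy within $19\%$ of both optima, while some networks have none within $18.9\%$. Exact optimality in either metric can cost a factor arbitrarily close to $2$ in the other. The factor $2$ of $\pi_C$ is therefore the best guarantee that any peak age optimal policy can have, and we show that $\pi_Q$, with parameter $V\ge1$, cannot improve on it either.

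The upper bound is a conversion. From any policy with known average age, it builds a policy whose peak age is within a factor $\alpha$ of optimal and whose average age is at most $R(\alpha)$ times the original. To reach the factors above, one applies it to a nearly average age optimal policy. We make no claim that such a policy can be computed efficiently.

The closest comparison of the two metrics that we know is by Liu, Zeng, and Chen~\cite{Liu}. For a single flow in a multi-path network, they bound the loss in one metric at an optimizer of the other. Tradeoffs of age with delay and with throughput were studied in~\cite{TalakDelay} and~\cite{WangHou}. Our question has the form of the bicriteria existence theorems for makespan and weighted completion time~\cite{SteinWein,Aslam}. Our lower bound combines three ideas known in other settings: the gap between a partition and a random-like cover~\cite{FLT}, the counting argument for intersecting families~\cite{EKR}, and the fact that a bounded sequence has nearly constant local density at most scales~\cite{FKT}.

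\section{System Model}
\label{sec:model}
We use the model of~\cite{TKKM}. A network has a finite set of links $E$, weights $w_e>0$, and a collection $\mathcal A$ of \emph{feasible activation sets} $m\subseteq E$ that covers $E$. The interference is \emph{pairwise} if $\mathcal A$ consists of the independent sets of a conflict graph on $E$.

In slot $t\ge0$ the scheduler activates a set $m_t\in\mathcal A$, and $U_e(t)$ is the indicator of $e\in m_t$. The channel state vectors $\mathbf S(t)\in\{0,1\}^E$ are i.i.d.\ across time, with known $\gamma_e=\pr{S_e(t)=1}>0$. Link $e$ has a \emph{delivery} in slot $t$ if $U_e(t)S_e(t)=1$. Sources are active, meaning that they always hold a fresh update. Ages start at $A_e(0)=1$ and obey
\begin{equation}\label{eq:evol}
A_e(t+1)=1+A_e(t)\big(1-U_e(t)S_e(t)\big).
\end{equation}
The average and peak age of link $e$ are
\begin{align}
\Aa_e&=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\EX{A_e(\tau)},\\
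\Ap_e&=\limsup_{t\to\infty}\frac{\sum_{\tau<t}\EX{U_e(\tau)S_e(\tau)A_e(\tau)}}{\sum_{\tau<t}\EX{U_e(\tau)S_e(\tau)}}.
\end{align}
For the network, $\Aa=\sum_e w_e\Aa_e$ and $\Ap=\sum_e w_e\Ap_e$.

\subsection{Scheduling Policies}
A policy chooses $m_t$ using the ages up to time $t$, its earlier decisions, and private randomness. It does not see $\mathbf S(t)$. Let $\Pi$ be the set of policies with finite average age, and let $\Aas$ and $\Aps$ be the infima of the two metrics over $\Pi$.

In~\cite{TKM,TKKM}, policies are required to have limiting link activation frequencies. We do not need this. Our constructions preserve the property (see Appendix~\ref{pf:share}), so the tradeoff is the same under either convention.

The throughput of link $e$ under $\pi$ is
\begin{equation}
r_e(\pi)=\liminf_{t\to\infty}\frac1t\sum_{\tau<t}\EX{U_e(\tau)S_e(\tau)}.
\end{equation}

\subsection{Stationary Policies}
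A stationary policy draws the sets $m_t$ independently from a fixed distribution on $\mathcal A$. We use the following known facts.
\begin{framed}
\begin{theorem}[\cite{TKM,TKKM}]\label{thm:known}
For all $\pi\in\Pi$ and $e\in E$,
\begin{equation}\label{eq:known}
\Ap_e(\pi)=\frac1{r_e(\pi)}\le2\Aa_e(\pi).
\end{equation}
There is a stationary policy $\pi_C$, with per-slot delivery probabilities $r_e^\ast>0$, such that
\begin{equation}
\Aa(\pi_C)=\Ap(\pi_C)=\Aps=\sum_{e\in E}\frac{w_e}{r^\ast_e}.
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Appendix~\ref{pf:known} repeats the short argument for our class $\Pi$.
\end{IEEEproof}

Thus $2\Aas/\Aps$ always lies in $[1,2]$. At either end of this interval the two metrics do not conflict. At $1$, a nearly average age optimal policy is nearly peak age optimal by~\eqref{eq:known}. At $2$, the policy $\pi_C$ minimizes both. Any conflict must come from the values in between.

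\section{The Tradeoff Function}
\label{sec:tradeoff}
For $T>0$ and $q\in[0,1]$, define
\begin{equation}\label{eq:Phi}
\Phi_T(q)=\int_0^\infty\Big(1-\frac{qu}{T}\Big)^{+}\ee^{-(1-q)u}\,du .
\end{equation}
To interpret this, picture a link in continuous time with two servers. One delivers periodically, with period $T$, and the other delivers as a Poisson process of rate $1$. If they run at speeds $q$ and $1-q$, the link has average age $\Phi_T(q)$ and throughput $1-q+q/T$. For $1<T<2$, the periodic server is the better one for average age, and the Poisson server is the better one for peak age.

Alternating slowly between two values of $q$ averages the results. We therefore let $\Psi_T$ be the largest convex function on $[0,1]$ that lies below $\Phi_T$. To describe it, put $\kappa(v)=2T-T^2(1-v)$ and
\begin{equation}\label{eq:D}
D_T(x)=1-\ee^{-x}-\int_0^1\kappa(v)\,(1-\ee^{-xv})\,dv .
\end{equation}
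\begin{framed}
\begin{lemma}\label{lem:shape}
Let $1\le T\le2$. Then $D_T$ has a unique maximizer $x_T$ on $[0,\infty)$. Put $q_T=T/(T+x_T)$.
\begin{enumerate}
\item $\Psi_T$ is affine on $[0,q_T]$ and equals $\Phi_T$ on $[q_T,1]$.
\item If $T\ge3-\sqrt3$, then $q_T=1$ and $\Psi_T(q)=1-q+qT/2$. Otherwise, $\Psi_T(q)<1-q+qT/2$ for all $0<q<1$.
\item $\Psi_T$ is non-increasing, with $\Psi_T(0)=1$ and $\Psi_T(1)=T/2$. Also, $\Psi_T(q)$ is jointly continuous in $(T,q)$.
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:shape}.
\end{IEEEproof}

For $1\le\alpha<T\le2$, the throughput $1-q+q/T$ equals $1/\alpha$ at
\begin{equation}
q(\alpha,T)=\frac{1-1/\alpha}{1-1/T}.
\end{equation}
We define
\begin{equation}\label{eq:R}
R(\alpha)=\sup_{\alpha<T\le2}\ \frac2T\,\Psi_T\big(q(\alpha,T)\big).
\end{equation}
Lemma~\ref{lem:shape} gives $R(\alpha)\ge1$. Our main result is that this one-link picture gives the exact worst case over all networks.
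\begin{framed}
\begin{theorem}\label{thm:main}
For every $1\le\alpha<2$,
\begin{equation*}
\sup_{\text{networks}}\ \inf_{\substack{\pi\in\Pi\\ \Ap(\pi)\le\alpha\Aps}}\frac{\Aa(\pi)}{\Aas}=R(\alpha).
\end{equation*}
The supremum is the same over networks with equal weights, error-free channels, and pairwise interference.
\end{theorem}
\end{framed}
The upper bound is proved in Section~\ref{sec:policy}, and the lower bound in Section~\ref{sec:converse}. For $\alpha\ge2$ the left side equals $1$, because a policy that violates the constraint has a larger average age than $\pi_C$, by~\eqref{eq:known}. We first evaluate $R$.
\begin{framed}
\begin{corollary}\label{cor:closed}
For $1\le\alpha<2$,
\begin{equation}\label{eq:closed}
R(\alpha)\le1+\Big(1-\sqrt{2-2/\alpha}\Big)^2 ,
\end{equation}
with equality if and only if $\alpha=1$ or $\alpha\ge\alpha_0=3(\sqrt3-1)/2$. Further,
\begin{equation*}
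\sup_{\text{networks}}\ \inf_{\pi\in\Pi}\ \max\bigg\{\frac{\Ap(\pi)}{\Aps},\frac{\Aa(\pi)}{\Aas}\bigg\}=\rho^\ast ,
\end{equation*}
where $\rho^\ast\approx1.1896$ is the solution in $(1,2)$ of $\rho=1+(1-\sqrt{2-2/\rho})^2$.
\end{corollary}
\end{framed}
\begin{IEEEproof}
Since $q(1,T)=0$, we have $R(1)=\sup_{T>1}2/T=2$. Now let $\alpha>1$. By continuity, \eqref{eq:R} is a maximum over $T\in[\alpha,2]$. Put $s=\sqrt{2-2/\alpha}\in(0,1)$ and $y=2-2/T\in[s^2,1]$. Then $q=q(\alpha,T)=s^2/y$, and Lemma~\ref{lem:shape} gives
\begin{align*}
\frac2T\Psi_T(q)&\le1+(1-q)\Big(\frac2T-1\Big)\\
&=1+(1-s)^2-\frac{(y-s)^2}{y}.
\end{align*}
This proves~\eqref{eq:closed}. Equality requires $y=s$, that is, $T=2/(2-s)$ and $q=s$. By Lemma~\ref{lem:shape}, it then holds exactly when $2/(2-s)\ge3-\sqrt3$. This is the condition $\alpha\ge\alpha_0$.

The right side of~\eqref{eq:closed} decreases from $2$ to $1$, and it equals $4/3>\alpha_0$ at $\alpha_0$. So $\rho^\ast$ is unique, $\rho^\ast>\alpha_0$, and $R(\rho^\ast)=\rho^\ast$. The last claim is now Theorem~\ref{thm:main} with $\alpha=\rho^\ast$.
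\end{IEEEproof}

\section{Interleaved Policy}
\label{sec:policy}
We combine a base policy $\pi\in\Pi$ with $\pi_C$ on two time scales.

The fast combination is denoted $\pi^{[q]}$. In every slot, an independent coin gives the slot to $\pi$ with probability $q$, and to $\pi_C$ otherwise. The base policy runs on its own clock. It acts on virtual ages, which follow~\eqref{eq:evol} in its own slots and are frozen in the others. In particular, it is never told about the deliveries made by $\pi_C$.

The next lemma says that, for a given average age, the worst base policy to interleave is a periodic one.
\begin{framed}
\begin{lemma}\label{lem:inter}
Let $\pi\in\Pi$, $q\in[0,1]$, and $T_e=2r_e^\ast\Aa_e(\pi)$. For all $e\in E$,
\begin{align}
r_e(\pi^{[q]})&\ge q\,r_e(\pi)+(1-q)\,r_e^\ast,\label{eq:inter1}\\
\Aa_e(\pi^{[q]})&\le\Phi_{T_e}(q)/r_e^\ast.\label{eq:inter2}
\end{align}
\end{lemma}
\end{framed}
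\begin{IEEEproof}
See Appendix~\ref{pf:inter}.
\end{IEEEproof}

The slow combination is time sharing. Given $\pi_1,\pi_0\in\Pi$ and $0<\lambda<1$, round $n=1,2,\ldots$ runs a fresh copy of $\pi_1$ for $\lceil\lambda n\rceil$ slots, and then a fresh copy of $\pi_0$ for $\lceil(1-\lambda)n\rceil$ slots. Each copy starts with all its virtual ages equal to $1$. If $\lambda\in\{0,1\}$, we simply run $\pi_\lambda$.
\begin{framed}
\begin{lemma}\label{lem:share}
For all $e\in E$, the time-shared policy $\pi'$ satisfies
\begin{align*}
r_e(\pi')&\ge\lambda r_e(\pi_1)+(1-\lambda)r_e(\pi_0),\\
\Aa_e(\pi')&\le\lambda\Aa_e(\pi_1)+(1-\lambda)\Aa_e(\pi_0).
\end{align*}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:share}.
\end{IEEEproof}

The policy below uses the two combinations as Lemma~\ref{lem:shape} suggests.
\begin{framed}
\noindent\textbf{Interleaved policy $\pi_I$.} Given $\pi\in\Pi$ and $1\le\alpha<2$, let $T=2\Aa(\pi)/\Aps$.
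\begin{enumerate}
\item If $T\le\alpha$, run $\pi$. If $T>2$, run $\pi_C$.
\item Otherwise, let $q=q(\alpha,T)$. If $q\ge q_T$, run $\pi^{[q]}$. If $q<q_T$, time share $\pi_1=\pi^{[q_T]}$ and $\pi_0=\pi_C$ with $\lambda=q/q_T$.
\end{enumerate}
\end{framed}
\begin{framed}
\begin{theorem}\label{thm:ach}
For every network, every $\pi\in\Pi$, and every $1\le\alpha<2$,
\begin{equation*}
\Ap(\pi_I)\le\alpha\Aps\quad\text{and}\quad\Aa(\pi_I)\le R(\alpha)\Aa(\pi).
\end{equation*}
\end{theorem}
\end{framed}
\begin{IEEEproof}
If $T\le\alpha$, then $\Ap(\pi)\le T\Aps\le\alpha\Aps$ by~\eqref{eq:known}. If $T>2$, then $\Aa(\pi_C)=\Aps<\Aa(\pi)$. As $R(\alpha)\ge1$, this settles the first case.

Let $\alpha<T\le2$. The numbers $\nu_e=w_e/(r_e^\ast\Aps)$ sum to $1$, and $\sum_e\nu_eT_e=T$. By Lemmas~\ref{lem:inter} and~\ref{lem:share}, and then by~\eqref{eq:known},
\begin{equation*}
r_e(\pi_I)\ge q\,r_e(\pi)+(1-q)r_e^\ast\ge r_e^\ast\Big(\frac q{T_e}+1-q\Big).
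\end{equation*}
The function $y\mapsto y/(q+(1-q)y)$ is concave for $y>0$. Hence
\begin{equation*}
\frac{\Ap(\pi_I)}{\Aps}\le\sum_{e\in E}\frac{\nu_eT_e}{q+(1-q)T_e}\le\frac{T}{q+(1-q)T}=\alpha .
\end{equation*}

Next, for $0<q'<1$, integration by parts in~\eqref{eq:Phi} gives
\begin{equation}\label{eq:Phi2}
\Phi_T(q')=\frac1{1-q'}\int_0^1\Big(1-\ee^{-vT(1-q')/q'}\Big)dv .
\end{equation}
This is concave in $T$, and so are $\Phi_T(0)=1$ and $\Phi_T(1)=T/2$. Lemma~\ref{lem:inter} and Jensen's inequality then yield
\begin{equation*}
\Aa(\pi^{[q']})\le\Aps\sum_{e\in E}\nu_e\Phi_{T_e}(q')\le\Aps\,\Phi_T(q')
\end{equation*}
for all $q'\in[0,1]$. Take $q'=\max\{q,q_T\}$. By Lemma~\ref{lem:share} and the first part of Lemma~\ref{lem:shape},
\begin{equation*}
\Aa(\pi_I)\le\Aps\,\Psi_T(q)=\frac2T\Psi_T(q)\,\Aa(\pi),
\end{equation*}
which is at most $R(\alpha)\Aa(\pi)$.
\end{IEEEproof}
Letting $\Aa(\pi)$ approach $\Aas$ proves the upper bound in Theorem~\ref{thm:main}.

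\section{Layered Networks}
\label{sec:converse}
We now build a network that offers the scheduler only the two servers of Section~\ref{sec:tradeoff}. One family of activation sets partitions the links, and so permits periodic service. A second family has larger sets, but they overlap as independent random sets do, in whatever order they are used.

A scheduler might still gain by synchronizing its switches between the families with the period. To prevent this, we repeat the structure on many time scales, and use interference to make all scales use the same family in each slot.

Fix a rational $T\in(1,2]$ and an integer $K\ge4$. Let $\ell=K^4$ and $L=K^6$, and let $M\ge K^{12}$ be an integer such that $TM$ is an integer. For $1\le j\le L$, put
\begin{equation*}
n_j=M^{2j-1},\qquad k_j=Tn_j,\qquad d_j=\ell n_j .
\end{equation*}
\begin{framed}
\noindent\textbf{Layered network.} The links form layers $E_1,\ldots,E_L$, and $\gamma_e=1$ for all $e$.
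\begin{enumerate}
\item Layer $j$ has \emph{tags} of two kinds: \emph{periodic} tags, indexed by $\mathbb Z_{k_j}$, and \emph{random} tags, indexed by $\mathbb Z_{d_j}$.
\item Each link of $E_j$ carries one periodic tag and $\ell$ distinct random tags of layer $j$. All such combinations occur equally often in $E_j$.
\item The multiplicities are chosen so that $|E_j|=Z/n_j$ for a common integer $Z$. Every link has weight $1/(LZ)$.
\item A tag of layer $i$ and a tag of layer $j\ge i$ \emph{match} if both are periodic and congruent modulo $k_i$, or both are random and congruent modulo $d_i$. Two links interfere unless they carry a pair of matching tags.
\end{enumerate}
\end{framed}
Layer $j$ has total weight $1/(Ln_j)$. Write $\mu_j(m)=|m\cap E_j|/|E_j|$. A periodic tag is carried by a fraction $1/(Tn_j)$ of its layer, and a random tag by a fraction $1/n_j$. The next lemma shows that the conflict graph creates no other useful activation sets.
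\begin{framed}
\begin{lemma}\label{lem:struct}
Let $\eta=(\ell+1)^2/M\le4K^{-4}$. Each $m\in\mathcal A$ can be assigned a kind, periodic or random, so that the following holds for every $j$. Either all links of $m\cap E_j$ share a tag of that kind, or $\mu_j(m)\le\eta/n_j$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:struct}.
\end{IEEEproof}
\begin{framed}
\begin{theorem}\label{thm:conv}
The layered network has $\Aps=1$, $\Aas\le T/2+1/M$, and $\sum_ew_e\le1/M$. For every $\pi\in\Pi$ there is a $\bar q\in[0,1]$ such that
\begin{align}
\Ap(\pi)&\ge\frac1{1-\bar q+\bar q/T},\label{eq:conv1}\\
\Aa(\pi)&\ge\Psi_T(\bar q)-c/K,\label{eq:conv2}
\end{align}
where $c$ is an absolute constant.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The bound on the weights follows from $n_j\ge M$. Consider the policy that activates, in slot $t$ and in each layer $j$, the links with periodic tag $t\bmod k_j$. These sets are feasible, and the average age is $\sum_j(k_j+1)/(2Ln_j)\le T/2+1/M$.

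Consider also the stationary policy that draws $b$ uniformly from $\mathbb Z_{d_L}$, and activates in each layer $j$ the links with random tag $b\bmod d_j$. It gives throughput $1/n_j$ to every link of $E_j$, so its peak age is $1$. Together with~\eqref{eq:conv1}, this gives $\Aps=1$.

Now fix $\pi\in\Pi$. Let $z(t)=1$ if $m_t$ is of the periodic kind, and $z(t)=0$ otherwise. Put
\begin{equation*}
\bar q=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\EX{z(\tau)},\qquad N(t,a)=\sum_{\tau=t-a}^{t-1}z(\tau),
\end{equation*}
and $F(x,y)=(1-x/T)^+\ee^{-y}$. We need three facts, which are proved in Appendix~\ref{pf:conv}. The constants implied in them are absolute.

\textbf{Part A}: For every $j$, the mean of $r_e(\pi)$ over $E_j$ is at most $(1-\bar q+\bar q/T)/n_j$.

\textbf{Part B}: On every sample path, for $0\le a\le\min\{t,Kn_j\}$ and $N=N(t,a)$,
\begin{equation*}
\mu_j\big(\{e:A_e(t)>a\}\big)\ge F\Big(\frac N{n_j},\frac{a-N}{n_j}\Big)-O(K^{-2}).
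\end{equation*}

\textbf{Part C}: On every sample path, if $H$ is a positive multiple of $M^{2L}$, then
\begin{equation*}
\frac1H\sum_{t<H}\sum_{e\in E}w_eA_e(t)\ge\Psi_T\Big(\frac1H\sum_{t<H}z(t)\Big)-O(K^{-1}).
\end{equation*}

By Part A and the convexity of $1/r$, the mean of $\Ap_e(\pi)$ over $E_j$ is at least $n_j/(1-\bar q+\bar q/T)$. Multiplying by $1/(Ln_j)$ and summing over $j$ gives~\eqref{eq:conv1}.

Part B is used to prove Part C. In Part C, take expectations, apply Jensen's inequality, and let $H\to\infty$. Since $\Psi_T$ is continuous and non-increasing, we obtain~\eqref{eq:conv2}.
\end{IEEEproof}

We can now finish the proof of Theorem~\ref{thm:main}. Take a rational $T\in(\alpha,2]$. If $\Ap(\pi)\le\alpha\Aps$ in the layered network, then~\eqref{eq:conv1} forces $\bar q\le q(\alpha,T)$. Therefore
\begin{equation}\label{eq:final}
\frac{\Aa(\pi)}{\Aas}\ge\frac{\Psi_T(q(\alpha,T))-c/K}{T/2+1/M}.
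\end{equation}
Let $K\to\infty$ and take the supremum over rational $T$. By continuity, the result is $R(\alpha)$.

The same networks limit the virtual queue policy $\pi_Q$. All we use about it is~\cite[Theorem~2]{TKKM}, which states that with parameter $V$ its peak age is at most $\Aps+\frac12(1+1/V)\sum_ew_e$.
\begin{framed}
\begin{corollary}\label{cor:ends}
Let $0<\epsilon<1/2$.
\begin{enumerate}
\item There is a network in which every policy with $\Ap(\pi)\le\Aps+\sum_ew_e$ has $\Aa(\pi)\ge(2-\epsilon)\Aas$. This includes $\pi_Q$ for all $V\ge1$.
\item There are a network and a $\delta>0$ such that every policy with $\Aa(\pi)\le(1+\delta)\Aas$ has $\Ap(\pi)>(2-\epsilon)\Aps$.
\end{enumerate}
\end{corollary}
\end{framed}
\begin{IEEEproof}
For the first claim we may assume $\pi\in\Pi$. Apply~\eqref{eq:final} with $\alpha=1+1/M$, which is less than $T$ for large $K$. As $K\to\infty$ the right side tends to $2/T$, and we can take $T$ close to $1$. The second claim follows from Theorem~\ref{thm:main}, because $R(2-\epsilon)>1$ by Corollary~\ref{cor:closed}.
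\end{IEEEproof}

\section{Numerical Results}
\label{sec:numerical}
Table~\ref{tab} evaluates the formulas of Corollary~\ref{cor:closed}. It also lists the ratio $\Aas/\Aps=T/2$ approached by the worst networks, and the share $q$ of slots that $\pi_I$ gives to the base policy there.

A small allowance in peak age removes most of the conflict. Allowing $10\%$ reduces the worst-case loss in average age from $100\%$ to less than $33\%$. Allowing $50\%$ reduces it to less than $3.4\%$.

\begin{table}[h]
\centering
\caption{The worst-case tradeoff}\label{tab}
\begin{tabular}{cccc}
\hline
$\alpha$ & $R(\alpha)$ & $T/2$ & $q$\\
\hline
$1$ & $2$ & $0.500$ & $0$\\
$\alpha_0\approx1.098$ & $4/3$ & $0.634$ & $0.423$\\
$8/7$ & $5/4$ & $0.667$ & $0.500$\\
$\rho^\ast\approx1.1896$ & $\rho^\ast$ & $0.697$ & $0.565$\\
$5/4$ & $1.135$ & $0.731$ & $0.632$\\
$3/2$ & $1.034$ & $0.845$ & $0.816$\\
\hline
\end{tabular}
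\end{table}

\section{Conclusion}
\label{sec:conclusion}
We determined the worst-case tradeoff between peak and average age for single-hop networks with active sources, i.i.d.\ channels of unknown state, and general interference constraints. Optimizing either metric can nearly double the other, while the worst-case factor for both at once is $\rho^\ast\approx1.1896$. The layered networks that prove tightness are very large. For special interference models, such as the limit on the number of simultaneous links simulated in~\cite{TKKM}, our upper bound applies, but we have not determined the exact tradeoff.

\appendix

\subsection{Proof of Theorem~\ref{thm:known}}
\label{pf:known}
The age passes through $1,2,\ldots,A_e(t)$ on its way to $A_e(t)$, so $A_e^2(t)\le2\sum_{\tau\le t}A_e(\tau)$. For $\pi\in\Pi$, this gives
\begin{equation}\label{eq:sqrt}
\EX{A_e(t)}=O(\sqrt t).
\end{equation}
By~\eqref{eq:evol}, the peaks in the first $t$ slots sum to $t+1-A_e(t)$. Hence $\Ap_e=1/r_e$.

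If these slots contain $d$ deliveries, they split into at most $d+1$ \emph{runs}, in each of which the age takes the values $1,2,\ldots,k$ for some $k$. By the Cauchy--Schwarz inequality, $2\sum_{\tau<t}A_e(\tau)\ge t^2/(d+1)$. Taking expectations and using Jensen's inequality gives $2\Aa_e\ge1/r_e$.

The vector of expected activation frequencies over the first $t$ slots lies in the convex hull of the indicator vectors of $\mathcal A$. Since $S_e(\tau)$ is independent of $U_e(\tau)$, any limit point $\mathbf f$ satisfies $r_e(\pi)\le\gamma_ef_e$ for all $e$. Conversely, each positive $\mathbf f$ in this hull is realized by a stationary policy. Its inter-delivery times are geometric, so $\Aa_e=\Ap_e=1/(\gamma_ef_e)$. Minimizing $\sum_ew_e/(\gamma_ef_e)$ over the hull gives $\pi_C$.

\subsection{Proof of Lemma~\ref{lem:shape}}
\label{pf:shape}
For $0<q\le1$, put $x=T(1-q)/q$, so that $T/q=T+x$. Substituting $u=Tv/q$ in~\eqref{eq:Phi} gives $\Phi_T(q)=(T+x)\psi$, where $\psi=\int_0^1(1-v)\ee^{-xv}dv$. We have
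\begin{align*}
\psi&=\tfrac12-\textstyle\int_0^1(1-v)(1-\ee^{-xv})\,dv,\\
x\psi&=\textstyle\int_0^1(1-\ee^{-xv})\,dv,\\
x^2\psi&=x-1+\ee^{-x}.
\end{align*}
Thus $(T+x)^2\psi=x+T^2/2-D_T(x)$, which is the identity
\begin{equation}\label{eq:PhiD}
\Phi_T(q)=1-q+\frac{qT}2-\frac qTD_T(x).
\end{equation}

Since $T\le2$, we have $\kappa(v)>0$ for $v>0$. The function
\begin{equation*}
\ee^xD_T'(x)=1-\int_0^1\kappa(v)\,v\,\ee^{x(1-v)}dv
\end{equation*}
therefore decreases strictly to $-\infty$, starting from $D_T'(0)=1-T+T^2/6$. So $D_T$ has a unique maximizer $x_T$ and is strictly increasing on $[0,x_T]$. Moreover, $x_T=0$ if and only if $T\ge3-\sqrt3$. Also,
\begin{equation*}
D_T''(x)+D_T'(x)=\int_0^1\kappa(v)(v^2-v)\ee^{-xv}dv\le0,
\end{equation*}
so $D_T$ is concave on $[0,x_T]$. It follows that $\hat D(x)=D_T(\min\{x,x_T\})$ is concave and bounded, with $\hat D\ge D_T$.

Let $G(q)$ be the right side of~\eqref{eq:PhiD} with $\hat D$ in place of $D_T$, and let $G(0)=1$. The perspective of a concave function is concave, so $q\hat D(T(1-q)/q)$ is concave in $q$, and $G$ is convex. Further, $G\le\Phi_T$, with equality at $0$ and on $[q_T,1]$, and $G$ is affine on $[0,q_T]$. Hence $G=\Psi_T$, which proves the first part. The second part follows because $\hat D=0$ if $x_T=0$, while $\hat D>0$ on $(0,\infty)$ if $x_T>0$.

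For the third part, concavity gives $\hat D(x)\le x\max\{D_T'(0),0\}\le x(1-T/2)$. As $qx/T=1-q$, we get $\Psi_T(q)\ge T/2=\Psi_T(1)$. A convex function on $[0,1]$ that is smallest at $1$ is non-increasing.

Finally, the integrand in~\eqref{eq:Phi} is at most $\ee^{-u/2}$, so $\Phi_T(q)$ is uniformly continuous on $[1,2]\times[0,1]$. Taking convex envelopes does not increase distances in the supremum norm, and each $\Psi_T=G$ is continuous. This proves joint continuity.

\subsection{Proof of Lemma~\ref{lem:inter}}
\label{pf:inter}
The cases $q\in\{0,1\}$ are immediate, so let $0<q<1$. Fix $e$, and write $p=1-q$ and $r=r_e^\ast$. Let $B(t)$ be the number of slots before $t$ that are given to $\pi$. Let $\tilde A(n)$ be the virtual age of $e$ after $n$ such slots. The channel is i.i.d.\ across time, so the process $\tilde A$ has the law of $A_e$ under $\pi$. It is independent of the coins and of the deliveries made by $\pi_C$.

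Let $d(n)$ be the expected number of deliveries of $e$ in the first $n$ slots under $\pi$. The corresponding number for $\pi^{[q]}$ and $t$ slots is $\EX{d(B(t))}+prt$. Since $B(t)/t\to q$ almost surely, Fatou's lemma gives~\eqref{eq:inter1}.

For~\eqref{eq:inter2}, let $C_n=\sum_{t:B(t)=n}A_e(t)$. The age $A_e(t)$ is the number of $t'\in\{0,\ldots,t\}$ such that $e$ has no delivery in the slots $[t',t)$. So $C_n$ counts these pairs $(t',t)$ with $B(t)=n$. We sort them by $i=n-B(t')$.

The base policy makes no delivery in $[t',t)$ exactly when $i<\tilde A(n)$. For $0\le i\le n$, the expected number of pairs with $B(t')=n-i$, $B(t)=n$, and no delivery by $\pi_C$ in $[t',t)$ is
\begin{multline*}
\sum_{t'\ge0}\pr{B(t')=n-i}\ \sum_{a\ge i}\binom ai q^i\big(p(1-r)\big)^{a-i}\\
=\frac1q\cdot\frac{q^i}{(q+pr)^{i+1}}.
\end{multline*}
Put $s=pr/q$. Summing over $i<\tilde A(n)$, and using independence, gives
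\begin{equation}\label{eq:Cn}
\EX{C_n}=\frac1{qpr}\,\EX{1-(1+s)^{-\tilde A(n)}}.
\end{equation}

Define the concave increasing function $h(y)=\int_0^1(1-\ee^{-syv})\,dv$. For every integer $k\ge1$,
\begin{align*}
\frac1k\sum_{a=1}^k(1+s)^{-a}&=\frac{1-(1+s)^{-k}}{sk}\\
&=\int_0^1(1+sv)^{-(k+1)}dv\ \ge\ 1-h(k+1),
\end{align*}
because $1+sv\le\ee^{sv}$. The sequence $\tilde A(0),\ldots,\tilde A(N-1)$ splits into runs $1,\ldots,k$, and $k+1$ is twice the mean of such a run. Applying Jensen's inequality over the runs, and then over sample paths, we get from~\eqref{eq:Cn}
\begin{equation}\label{eq:sumC}
\sum_{n<N}\EX{C_n}\le\frac N{qpr}\,h\Big(\frac2N\sum_{n<N}\mathbb E\big[\tilde A(n)\big]\Big).
\end{equation}

Fix $\epsilon>0$ and take $N=\lceil(q+\epsilon)t\rceil$. Since $A_e(\tau)\le t$ for $\tau<t$,
\begin{equation*}
\sum_{\tau<t}\EX{A_e(\tau)}\le\sum_{n<N}\EX{C_n}+t^2\,\pr{B(t)\ge N}.
\end{equation*}
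The last term tends to $0$ by Hoeffding's inequality. Divide by $t$, use~\eqref{eq:sumC}, and let $t\to\infty$ and then $\epsilon\to0$. This gives $\Aa_e(\pi^{[q]})\le h(2\Aa_e(\pi))/(pr)$. Since $2s\Aa_e(\pi)=T_ep/q$, the right side equals $\Phi_{T_e}(q)/r$ by~\eqref{eq:Phi2}.

\subsection{Proof of Lemma~\ref{lem:share}}
\label{pf:share}
Let $0<\lambda<1$ and fix $e$. Call the slots used by one copy a \emph{phase}. The $i$th phase has length $\Theta(i)$. If a copy makes no delivery in its first $b$ slots, its virtual ages in those slots sum to at least $b^2/2$. Both policies have finite average age, so by Markov's inequality this event has probability $O(1/b)$.

Let $X_i$ be the true age at the start of phase $i$. It is independent of the copy run in that phase. The true age exceeds the virtual age by $X_i-1$ until the first delivery of the phase, and equals it afterwards. With~\eqref{eq:sqrt}, this gives
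\begin{equation*}
\EX{X_{i+1}}\le O(\sqrt i)+O(1/i)\,\EX{X_i},
\end{equation*}
so $\EX{X_i}=O(\sqrt i)$. The expected number of slots of phase $i$ up to its first delivery is $O(\log i)$. The expected total excess of true over virtual age in the phase is thus $O(\sqrt i\log i)=o(i)$.

Consequently, a phase of length $b$ that runs $\pi_k$ has expected age sum at most $b\,(\Aa_e(\pi_k)+o(1))$. It has at least $b\,(r_e(\pi_k)-o(1))$ expected deliveries. The share of slots given to $\pi_1$ tends to $\lambda$, and the current round is a vanishing fraction of the elapsed time. Summing over the phases proves the lemma.

We also justify the remark on activation frequencies in Section~\ref{sec:model}. If they exist almost surely for $\pi$, they exist for $\pi^{[q]}$ by the strong law of large numbers. Suppose they exist for $\pi_1$ and $\pi_0$. The activation counts of the phases are independent and have variance $O(i^2)$, while the first $i$ phases last $\Theta(i^2)$ slots. Kolmogorov's strong law and bounded convergence then give limiting frequencies for $\pi'$.

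\subsection{Proof of Lemma~\ref{lem:struct}}
\label{pf:struct}
The \emph{color} of a tag is the unique tag of layer $1$ that it matches. Matching tags have the same color, and layer $j$ has $n_j/M$ tags of each color. Within a layer, two tags match only if they are equal.

Two distinct tags of layer $j$ are carried together by a fraction at most $1/n_j^2$ of $E_j$. Indeed, depending on their kinds, this fraction is $0$, $1/(Tn_j^2)$, or $\ell(\ell-1)/(d_j(d_j-1))$.

Fix $m\in\mathcal A$. For a tag $\omega$ of layer $j$, let $m_\omega$ be the set of links in $m\cap E_j$ that carry $\omega$. Call $\omega$ \emph{heavy} if $\mu_j(m_\omega)>(\ell+1)/(Mn_j)$. The bound on pairs implies the following.

$(\ast)$ If $\omega$ is heavy, and $X$ is a set of at most $(\ell+1)n_j/M$ tags of layer $j$ with $\omega\notin X$, then some link of $m_\omega$ carries no tag of $X$.

Let $\omega$ be a heavy tag of layer $j$. We apply $(\ast)$ three times.
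\begin{enumerate}
\item Every link $v\in m\cap E_j$ carries $\omega$. Otherwise, take $X$ to be the $\ell+1$ tags of $v$. Then $(\ast)$ gives a link of $m$ that interferes with $v$.
\item Every link $v\in m$, in any layer, carries a tag with the color of $\omega$. Otherwise, take $X$ to be all tags of layer $j$ that share a color with a tag of $v$. Again $(\ast)$ gives a link of $m$ that interferes with $v$.
\item Every heavy tag $\omega'$, in any layer, has the color of $\omega$. Otherwise, take $X$ to be all tags of layer $j$ with the color of $\omega'$. Then $(\ast)$ contradicts the previous item applied to $\omega'$.
\end{enumerate}
All heavy tags therefore have the same kind. Assign this kind to $m$, choosing arbitrarily if no tag is heavy.

If layer $j$ has a heavy tag, the first item gives the first alternative of the lemma. Suppose it has none, and that $m\cap E_j$ contains a link $v$. Every link of $m\cap E_j$ carries one of the $\ell+1$ tags of $v$. Hence $\mu_j(m)\le(\ell+1)^2/(Mn_j)$.

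\subsection{Proof of Theorem~\ref{thm:conv}}
\label{pf:conv}
\emph{Proof of Part~A}: We have $\eta\le1/2\le1/T$. So in either alternative of Lemma~\ref{lem:struct},
\begin{equation*}
\mu_j(m_t)\le\frac{1-z(t)(1-1/T)}{n_j}.
\end{equation*}
Take expectations, average over time, and take the lower limit. The right side becomes $(1-\bar q+\bar q/T)/n_j$. The left side becomes at least the mean of $r_e(\pi)$ over $E_j$, because the lower limit is superadditive.

\emph{Proof of Part~B}: Write $n=n_j$ and $i=a-N\le Kn$. A link has $A_e(t)>a$ if it is not activated in the slots $[t-a,t)$. Among these slots, those in the second alternative of Lemma~\ref{lem:struct} together activate a fraction at most $a\eta/n\le4K^{-3}$ of $E_j$. For the other slots, there are at most $N$ periodic tags and at most $i$ random tags such that every activated link of $E_j$ carries one of them.

For a uniformly chosen link of $E_j$, the periodic tag is independent of the random tags. The fraction of links that avoid all these tags is therefore at least
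\begin{equation*}
\Big(1-\frac N{Tn}\Big)^+\ \prod_{k=0}^{i-1}\Big(1-\frac{\ell}{\ell n-k}\Big).
\end{equation*}
Since $k\le Kn$ and $\ell=K^4$, each factor of the product is at least
\begin{equation*}
1-\frac{1+2K^{-3}}n\ \ge\ \ee^{-1/n}-\frac{2K^{-3}}n-\frac1{n^2}.
\end{equation*}
For $x,y\in[0,1]$ we have $|x^i-y^i|\le i|x-y|$. The product is thus at least $\ee^{-i/n}-2K^{-2}-K/n$. As $n\ge K^{12}$, Part B follows.

\emph{Proof of Part~C}: Write $\avg{\cdot}$ for the average over $0\le t<H$. For $1\le j\le L+1$, let $b_j=M^{2j-2}$. For $j\le L$ we then have $b_j=n_j/M$ and $b_{j+1}=Mn_j$. Divide the time axis into consecutive blocks of length $b_j$, and let $z_j(t)$ be the mean of $z$ over the block that contains $t$.

These partitions are nested, so $\avg{z_jz_{j+1}}=\avg{z_{j+1}^2}$. Hence
\begin{equation*}
\sum_{j=1}^L\avg{(z_j-z_{j+1})^2}=\avg{z_1^2}-\avg{z_{L+1}^2}\le1 .
\end{equation*}
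Put $\epsilon_j=\avg{|z_j-z_{j+1}|}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eps}
\frac1L\sum_{j=1}^L\epsilon_j\le L^{-1/2}=K^{-3}.
\end{equation}

Fix $j\le L$. Call $t$ \emph{interior} if $t-Kn_j$ and $t$ lie in the same block of length $b_{j+1}$. All but a fraction $K/M$ of the times are interior. For interior $t$, define
\begin{equation*}
\delta_j(t)=\frac1{n_j}\Big(2b_j+\sum_{\tau=t-Kn_j}^{t-1}|z_j(\tau)-z_{j+1}(\tau)|\Big),
\end{equation*}
and let $\delta_j(t)=0$ otherwise. Each $\tau$ appears in at most $Kn_j$ of these sums, so
\begin{equation}\label{eq:delta}
\avg{\delta_j}\le2/M+K\epsilon_j .
\end{equation}

Let $t$ be interior, and put $q=z_{j+1}(t)$. The sums of $z$ and $z_j$ over any interval differ by at most $2b_j$, as they agree on complete blocks. Also, $z_{j+1}=q$ throughout $[t-Kn_j,t]$. For all $0\le a\le Kn_j$, therefore,
\begin{equation*}
|N(t,a)-qa|\le n_j\delta_j(t).
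\end{equation*}

Let $Y_j(t)$ be the mean of $A_e(t)/n_j$ over $E_j$. The function $F$ is $1$-Lipschitz in each of its non-negative arguments. By Part B,
\begin{align*}
Y_j(t)&\ge\frac1{n_j}\sum_{a=0}^{Kn_j-1}\mu_j\big(\{e:A_e(t)>a\}\big)\\
&\ge\frac1{n_j}\sum_{a=0}^{Kn_j-1}F\Big(\frac{qa}{n_j},\frac{(1-q)a}{n_j}\Big)\\
&\qquad-2K\delta_j(t)-O(K^{-1}).
\end{align*}
The function $u\mapsto F(qu,(1-q)u)$ is the integrand of~\eqref{eq:Phi}. It is non-increasing and at most $\ee^{-u/2}$. The Riemann sum above is thus at least $\Phi_T(q)-2\ee^{-K/2}$. Since $\Phi_T\ge\Psi_T$,
\begin{equation*}
Y_j(t)\ge\Psi_T(z_{j+1}(t))-2K\delta_j(t)-O(K^{-1}).
\end{equation*}

Now average over $t$. The non-interior times cost at most $K/M$, because $Y_j\ge0$ and $\Psi_T\le1$. Using~\eqref{eq:delta}, the convexity of $\Psi_T$, and $\avg{z_{j+1}}=\avg z$, we obtain
\begin{equation*}
\avg{Y_j}\ge\Psi_T(\avg z)-2K^2\epsilon_j-O(K^{-1}).
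\end{equation*}
Finally, $\sum_ew_eA_e(t)=\frac1L\sum_{j=1}^LY_j(t)$. Averaging over $j$ and applying~\eqref{eq:eps} proves Part C.

\end{document}
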